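# Explorative learning with incomplete noise: goals recover half of the missing dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a linear right inverse is learned by goal-directed exploration if exploratory noise reaches only $s$ of the $n$ observation dimensions. We prove that stable fixpoints with $r$ learned dimensions exist exactly for $(n+s)/2\le r\le n$. With a vanishing parameter jitter of arbitrarily small total size, at least $(n+s)/2$ dimensions are learned almost surely from every initial value. Learning from scratch does better, with neither noise nor jitter. For isotropic goals and a small random initialization, it succeeds with probability tending to $1/2$ in every dimension, and otherwise misses exactly one direction.

## 1 Introduction

An agent can learn to reach goals by trying them with its current inverse estimate and fitting that estimate to the outcomes it obtains. This scheme works well on redundant robots [1]. It can also stall, because the learner generates its own data [2]. Rolf and Steil [3, 4] analyzed it for linear forward functions. If all actions are perturbed by exploratory noise, the pseudoinverse is the only fixpoint. Without noise there are further fixpoints, which are right inverses only on a subspace.

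Such a subspace can have any dimension, so the list of fixpoints does not say how much the agent will learn. The same question arises when only some actuators can be perturbed. *How many of the dimensions that the noise leaves out are discovered by pursuing goals?*

To our knowledge this has not been studied. Leibovich et al. [5] show that exact regression solves the linear problem in one step if the observed outcomes have full rank. We will see that gradient learning can fail robustly although every data set has full rank. Excitation conditions in adaptive control [6] describe when parameters converge to their true values, whereas we count what is learned when the learner's own behavior fails to provide the excitation.

We first define the number of learned dimensions. We then show that goals recover half of the missing dimensions, and that no larger fraction can be guaranteed. Finally we determine the outcome of noise-free learning from scratch. Three general ideas are borrowed: the monotone parameter error of least-mean-squares learning [7], the use of random perturbations to exclude unstable fixpoints [8], and the description of small initializations by a limit process with jumps, as in [9].

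## 2 Two sources of exploration

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma_k$ for the $k$-th largest singular value.

### 2.1 Learning in the observation space

As in [3], the forward function is $x=Mq$, where $M\in\mathbb R^{n\times m}$ has rank $n$, and the inverse estimate is a matrix $W\in\mathbb R^{m\times n}$. Goals $x^*$ have a positive definite second moment matrix $X$. They are *isotropic* if $X$ is a multiple of the identity. The agent executes $q=Wx^*+\nu$, where the noise $\nu$ has mean zero and is uncorrelated with $x^*$. A learning step adds $-\eta(Wx-q)x^T$ to $W$, averaged over the current examples.

**Definition 1 (Noise rank).** The noise rank $s$ is the rank of the covariance of $M\nu$. We write this covariance as $UU^T$ with $U\in\mathbb R^{n\times s}$.

The cases in [3] are $s=0$ and $s=n$. If some of the actuators are perturbed independently, $s$ is the rank of the corresponding columns of $M$.

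We use the abbreviations
$$P=MW,\qquad E=I-P,\qquad T=[P,\;U],\qquad Y=ET .$$
The learning task is $P=I$. Writing $M\nu=U\zeta$ and $z=(x^*,\zeta)$ gives $x=Tz$. Let $Z_t$ be the average of $zz^T$ over the examples of step $t$. The learning step becomes
$$E_{t+1}=E_t(I-\eta S_t),\qquad S_t=T_tZ_tT_t^T. \tag{1}$$

We assume that the $Z_t$ are i.i.d. and positive semidefinite, with $\|Z_t\|\le\kappa$ and mean $Z=\operatorname{diag}(X,I_s)$. This covers online learning from single bounded examples. It also covers the *expected update* $Z_t=Z$ that is analyzed in [3].

A learner that starts on an unstable fixpoint stays there. To obtain statements about every initial value, we allow a small disturbance of the parameters.

**Definition 2 (Jitter).** Fix times $0=t_0<t_1<\cdots$ and sizes $\delta_1,\delta_2,\ldots>0$ with
$$\delta=\sum_i\delta_i<\infty,\qquad \inf_i\ \delta_i^2\min(t_i-t_{i-1},\,t_{i+1}-t_i)>0 .$$
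Learning with jitter adds $\delta_i\Xi_i$ to $W$ just before step $t_i$. The $\Xi_i$ are uniform on the unit ball of $\mathbb R^{m\times n}$, and independent of each other and of the examples. For learning without jitter we set $\delta=0$.

An example is $t_i=4^i$, $\delta_i=2^{-i}\delta$, with $\delta>0$ as small as we like. Throughout, the learning rate satisfies
$$\eta\,\kappa\left((1+\|E_0\|+\|M\|\delta)^2+\|U\|^2\right)\le1 . \tag{2}$$

### 2.2 Counting learned dimensions

The expected update leaves $P$ unchanged if and only if $YZT^T=0$. Multiplying by $E^T$ on the right shows that this is equivalent to $Y=0$, that is,
$$P^2=P,\qquad PU=U .$$
We call such a $P$ a *fixpoint*. It is a projection, possibly oblique, whose range contains that of $U$. The goals that are reached correctly are those in its range.

**Proposition 1.** *Learning steps do not increase $EE^T$ in the semidefinite order. Almost surely $\sum_t|Y_t|^2<\infty$, and all limit points of $P_t$ are fixpoints of one common rank $r$.*

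*Proof.* By induction, (1) and (2) give $\|E_t\|\le\|E_0\|+\|M\|\delta$ and $0\preceq\eta S_t\preceq I$. Hence a learning step replaces $E_tE_t^T$ by
$$E_t(I-\eta S_t)^2E_t^T\preceq E_tE_t^T-\eta\,Y_tZ_tY_t^T. \tag{3}$$
Jitter increases $|E|^2$ by $O(\delta)$ in total. Taking traces and expectations and using $Z\succ0$, we get $\mathbb E\sum_t|Y_t|^2<\infty$.

So almost surely $Y_t\to0$ and $P_{t+1}-P_t\to0$. All limit points of the bounded sequence $P_t$ are then fixpoints. The limit points of $\operatorname{tr}P_t$ form an interval, and they are integers, because the trace of a projection is its rank. ∎

We call $r$ the *number of learned dimensions*. It satisfies $s\le r\le n$, and $r=n$ means $MW_t\to I$.

## 3 Fixpoint analysis

Fixpoints exist for every rank from $s$ to $n$. To decide which of them matter, we first show that $Y$ controls the distance to the set of fixpoints.

**Proposition 2.** *Every fixpoint has a neighborhood and a constant $C$ such that each $P$ in the neighborhood satisfies $|P-\hat P|\le C|Y|$ for some fixpoint $\hat P$.*

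*Proof.* Let $\Pi$ be the spectral projection of $P$ for its eigenvalues near $1$. Let $\psi(\lambda)=1/(\lambda-1)$ near $0$ and $\psi(\lambda)=1/\lambda$ near $1$. Then $P-\Pi=(P^2-P)\psi(P)=O(|Y|)$. Therefore
$$(I-\Pi)U=EU+(P-\Pi)U=O(|Y|).$$
The matrix $\Pi U$ is close to $U$, so it has full column rank and a bounded pseudoinverse $(\Pi U)^\#$. Put $\Theta=I+(I-\Pi)U(\Pi U)^\#$. Then $\Theta=I+O(|Y|)$ and $\Theta\Pi U=U$, so $\hat P=\Theta\Pi\Theta^{-1}$ is the required fixpoint. ∎

### 3.1 Half of the missing dimensions are learned

Let the columns of $K\in\mathbb R^{n\times(n-s)}$ be an orthonormal basis of $(\operatorname{range}U)^\perp$. By (3), learning steps do not increase any singular value of $K^TE$.

**Proposition 3.** *At a fixpoint of rank $r$, the matrix $K^TE$ has exactly $k=n-r$ non-zero singular values, and all of them are at least $1$. If $2r<n+s$, then $\sigma_k(K^TE)=1$.*

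*Proof.* $E$ vanishes on $\operatorname{range}P$. The orthogonal complement of this range has dimension $k$. A vector $v$ in it lies in $\operatorname{range}K$ and is orthogonal to $Pv$, so
$$|K^TEv|^2=|v|^2+|K^TPv|^2 .$$
This proves the first claim. The matrix $K^TP$ has rank $r-s$. If $r-s<k$, it vanishes on some such $v\ne0$. ∎

A fixpoint of low rank thus has a singular value that sits exactly at $1$. Once that value is pushed below $1$, learning cannot restore it.

**Theorem 1 (Guaranteed dimensions).** *With jitter, from every initial value, almost surely*
$$r\ge\frac{n+s}{2}.$$
*Without jitter, every fixpoint of rank below $(n+s)/2$ is unstable: it has arbitrarily close initial values from which a larger rank is learned almost surely.*

*Proof.* Fix $r\ge s$ with $2r<n+s$. Put $k=n-r$ and $\phi(P)=\sigma_k(K^TE)$.

For the second claim, let $E_*$ belong to a fixpoint of rank $r$ and start from $E_0=(1-\varepsilon)E_*$. Then $\phi(P_t)\le1-\varepsilon$ for all $t$. By Proposition 3, no limit point has rank $r$ or less.

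For the first claim, consider the event that exactly $r$ dimensions are learned. The function $\phi$ is Lipschitz. Propositions 2 and 3 and the compactness of the limit set give
$$|\phi(P_t)-1|\le C|Y_t|\quad\text{for all large }t .$$
By $\sum_t|Y_t|^2<\infty$ and Definition 2, each of the intervals $[t_{i-1},t_i)$ and $[t_i,t_{i+1})$ contains a time with $|Y_t|=o(\delta_i)$. Let $P_i^-$ and $P_i^+$ be the values just before and just after the $i$-th jitter. Since $\phi$ does not increase between jitters,
$$\phi(P_i^-)\le1+o(\delta_i),\qquad \phi(P_i^+)\ge1-o(\delta_i). \tag{4}$$

We now compute the effect of this jitter. It replaces $F=K^T(I-P_i^-)$ by $F-\Delta$, where $\Delta=\delta_iK^TM\Xi_i$. On our event, the singular values of $F$ satisfy $\sigma_k\to1$ and $\sigma_{k+1}\to0$, where missing singular values count as zero. Let $u,v$ be measurably chosen $k$-th left and right singular vectors of $F$.

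Consider a unit vector $\alpha v+w$, with $w\perp v$, in the span of the right singular vectors number $k,\ldots,n$. Then
$$|(F-\Delta)(\alpha v+w)|^2\le\sigma_k^2-(\sigma_k^2-\sigma_{k+1}^2)|w|^2-2\sigma_k\,u^T\Delta v+O(\delta_i|w|+\delta_i^2).$$
Maximizing over $|w|$ and applying the min-max principle gives
$$\phi(P_i^+)^2\le\phi(P_i^-)^2-2\sigma_k\,u^T\Delta v+O(\delta_i^2). \tag{5}$$

Here $u^T\Delta v=\delta_i\langle M^TKuv^T,\Xi_i\rangle$, and $|M^TKuv^T|\ge\mu:=\sigma_n(M)>0$. Whatever the past, the inequality $u^T\Delta v\ge\mu\delta_i/2$ therefore has conditional probability bounded away from zero. By the conditional Borel–Cantelli lemma it holds infinitely often, almost surely. For large such $i$, (5) contradicts (4). So the event has probability zero. ∎

### 3.2 The other half can be lost

The bound of Theorem 1 is attained for every forward function, goal distribution and noise.

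**Theorem 2 (Stable fixpoints).** *For every integer $r$ with $(n+s)/2\le r\le n$ there are a fixpoint $P_*$ of rank $r$ and constants $\eta_0,C>0$ with the following property. For $\eta\le\eta_0$, with or without jitter, $P_t$ converges to a fixpoint of rank $r$ with probability at least*
$$1-C\,(|P_0-P_*|+\delta).$$
*For the expected update, the probability is $1$ whenever this bound is positive, and $P_t$ stays within $O(|P_0-P_*|+\delta)$ of $P_*$.*

*Proof.* Put $k=n-r$, so that $k+s\le r$.

*Choice of the fixpoint.* Choose orthonormal coordinates $\mathbb R^r\oplus\mathbb R^k$ in which $U=\binom{U_1}{0}$. Since $k+s\le r$, there is $A_0\in\mathbb R^{r\times k}$ with $A_0^TA_0=I$ and $A_0^TU_1=0$. For $A=aA_0$ define
$$P_*=\begin{pmatrix}I&A\\0&0\end{pmatrix},\qquad L=E_*XP_*^T-UU^T .$$
The last $k$ columns of $L$ vanish. Its upper left block satisfies
$$-L_{11}=A(X_{21}+X_{22}A^T)+U_1U_1^T. \tag{6}$$
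This matrix leaves $\operatorname{range}A_0$ invariant and acts there as $a^2X_{22}+aX_{21}A_0$. On the quotient it acts as $U_1U_1^T$. We fix $a$ large. Then $L$ has $k+s$ eigenvalues with negative real part.

*Linearization.* Put $J=[I,\;0]$ and $\bar T=J-T=[E,\;-U]$. For every $H$,
$$Y(P+H)=Y(P)+D_P[H]-H^2J,\qquad D_P[H]=EH\bar T-PHT. \tag{7}$$
The range of $D_*=D_{P_*}$ is
$$\mathcal Y=\{E_*h\bar T_*\}\oplus\{P_*hT_*\},$$
where $h$ runs over $\mathbb R^{n\times n}$ in each summand. A learning step has $H=\eta YZ_tT^T$, so we consider the operator $\mathcal Ly=D_*[yZT_*^T]$ on $\mathcal Y$. With $S_*=T_*ZT_*^T$ and $L=\bar T_*ZT_*^T$ we get
$$\mathcal L(E_*h\bar T_*)=E_*hL\bar T_*,\qquad \mathcal L(P_*hT_*)=-P_*hS_*T_* .$$

An element of the first summand is determined by the restriction of $E_*h$ to $\operatorname{range}\bar T_*$. Hence every eigenvalue of $\mathcal L$ on this summand is an eigenvalue of $L$ on $\operatorname{range}\bar T_*$. That space has dimension $k+s$ and contains the range of $L$, so these are the eigenvalues found above. Likewise, the eigenvalues on the second summand are those of $-S_*$ on $\operatorname{range}T_*$, which are negative.

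By Lyapunov's theorem, $\mathcal Y$ has an inner product with $\langle y,\mathcal Ly\rangle_*\le-\gamma|y|_*^2$ for some $\gamma>0$.

*Contraction.* Let $y$ be the image of $Y(P)$ under a fixed linear projection onto $\mathcal Y$. Suppose that $|P-P_*|\le\rho$, with $\rho$ small. Applying (7) at the fixpoint $\hat P$ of Proposition 2 gives $Y=D_*[P-\hat P]+O(\rho|Y|)$. Hence $Y=y+O(\rho|y|)$. By (7) again, a learning step turns $y$ into
$$y'=y+\eta D_*[yZ_tT_*^T]+O(\eta\rho|y|).$$
Consequently
$$\mathbb E|y'|_*^2\le\big(1-2\eta\gamma+O(\eta\rho+\eta^2)\big)|y|_*^2 .$$
Fix $\rho<1/\sqrt n$ and $\eta_0$ so small that this implies $\mathbb E|y'|_*\le(1-\eta\gamma/2)|y|_*$.

We may assume $|P_0-P_*|+\delta\le\rho/2$. Let $\theta$ be the first time with $|P_t-P_*|>\rho$. A jitter changes $y$ by $O(\delta_i)$, so summing the contraction estimate gives
$$\frac{\eta\gamma}{2}\,\mathbb E\sum_{t<\theta}|y_t|_*\le|y_0|_*+O(\delta).$$
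A learning step has length $O(\eta|y_t|_*)$. The path up to time $\theta$ thus has expected length $O(|P_0-P_*|+\delta)$. Leaving the ball requires length $\rho/2$, so Markov's inequality bounds the probability of $\theta<\infty$ as claimed.

On $\theta=\infty$ the path almost surely has finite length. Its limit is a fixpoint whose trace differs from $r$ by less than $1$, so it has rank $r$. For the expected update, all these estimates hold without taking expectations. ∎

For isotropic goals $X_{21}=0$, and (6) is positive semidefinite with the same rank as $[A,\,U_1]$. The proof then applies whenever $[A,\,U_1]$ has full column rank. Hence, for small $\eta$, *almost every* fixpoint of rank at least $(n+s)/2$ is stable.

As an example, take the expected update with $M=X=I_2$ and $s=0$, and compare
$$W_0=\begin{pmatrix}1&0\\0&b\end{pmatrix}\qquad\text{and}\qquad W_0=\begin{pmatrix}1&1\\0&b\end{pmatrix}$$
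for small $b,\eta>0$. Both matrices have the same positive eigenvalues. From the first, $b$ grows to $1$. From the second, and from all values near it, the estimate collapses to rank one, although it is invertible at every finite time. Attempts at the second goal direction mostly produce outcomes in the first, which has already been mastered.

This also explains the factor one half. To be lost stably, a direction must be confused with a learned direction that receives no noise, and different lost directions need linearly independent partners.

## 4 Learning from scratch

We now remove both noise and jitter and ask what happens from a small initial value. We use the expected update with isotropic goals, and absorb their scale into $\eta$. Let $0<\eta\le1/10$ and $W_0=\varepsilon\bar W$, where $B_0=M\bar W$ is invertible. The learning equation reads
$$W_{t+1}=W_t(I+\eta E_tP_t^T),\qquad P_{t+1}=P_t(I+\eta E_tP_t^T). \tag{8}$$
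Put $\beta=\|B_0\|$ and let $\beta\varepsilon\le1/2$. Then (2) holds, $\|E_t\|\le1+\beta\varepsilon$, and $\|\eta E_tP_t^T\|<1/2$. In particular, $\det P_t$ keeps its sign.

If $B_0$ is symmetric, each eigenvalue follows $p\mapsto p+\eta(1-p)p^2$, and every negative eigenvalue costs one dimension. This suggests that a random start loses about $n/2$ dimensions. We show that the antisymmetric part of $B_0$ prevents this.

We use the slow time $\tau=\varepsilon\eta t$ and the rescaled inverse $R_t=\varepsilon P_t^{-1}$. We write $R^\varepsilon(\tau)=R_{\lfloor\tau/(\varepsilon\eta)\rfloor}$, and similarly for the other matrices.

**Definition 3 (Cascade).** A cascade is a continuous function $R:[0,\infty)\to\mathbb R^{n\times n}$, together with times $0=\tau_0<\cdots<\tau_l<\tau_{l+1}=\infty$ and subspaces $\mathbb R^n=V_0\supsetneq\cdots\supsetneq V_l$. On $[\tau_j,\tau_{j+1})$ we require $R=B^{-1}\oplus0$ with respect to $V_j\oplus V_j^\perp$, where $B$ is invertible on $V_j$ and solves
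$$\dot B=BB^T .$$
We call $d=\dim V_l$ the *defect*, and write $\Pi_j$ for the orthogonal projection onto $V_j$.

**Proposition 4.** *Every sequence $\varepsilon\to0$ has a subsequence along which $R^\varepsilon$ converges locally uniformly to a cascade with $B(0)=B_0$, and $E^\varepsilon(\tau)\to\Pi_j$ for almost every $\tau\in(\tau_j,\tau_{j+1})$.*

*Proof. Bounds.* Split $P=H+\Omega$ into its symmetric and antisymmetric parts. The bound on $\|E\|$ gives $0\preceq H_+\preceq3I$ for $H_+=H+\beta\varepsilon I$. By (8),
$$\Omega_{t+1}=\Omega_t-\eta P_t\Omega_tP_t^T .$$
Put $a=\langle\Omega,H_+\Omega H_+\rangle$. In an eigenbasis of $H_+$ we see that $a\ge0$ and $|H_+\Omega H_+|^2\le9a$. Expanding $P=H+\Omega$ gives
$$\langle\Omega,P\Omega P^T\rangle=\langle\Omega,H\Omega H\rangle+|\Omega^2|^2\ge a-C\varepsilon|\Omega|^2,$$
$$|P\Omega P^T|^2\le18a+C(\varepsilon+|\Omega|)^2|\Omega|^2 .$$
Since $18\eta\le2$, it follows that
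$$|\Omega_{t+1}|^2\le(1+C\varepsilon+C|\Omega_t|^2)\,|\Omega_t|^2 .$$
As long as $|\Omega_t|^2\le\varepsilon$, the factor is at most $1+2C\varepsilon$. Since $\Omega_0=O(\varepsilon)$, induction gives $\Omega^\varepsilon=O(\varepsilon)$ on bounded intervals of $\tau$.

Inverting (8) and using $P^T=P-2\Omega$, we get
$$R_{t+1}-R_t=-\varepsilon\eta\,(I+\eta E_tP_t^T)^{-1}E_t\left(I-2\varepsilon^{-1}\Omega_tR_t\right). \tag{9}$$
By Gronwall's inequality, $R^\varepsilon$ is bounded on bounded intervals, with increments $O(\varepsilon)$ per step.

*Compactness.* We pass to a subsequence with three properties:

- $R^\varepsilon$ converges locally uniformly to a locally Lipschitz function $R$, by the Arzelà–Ascoli theorem.
- The decreasing functions $E^\varepsilon(E^\varepsilon)^T$ converge pointwise, by Helly's theorem.
- $E^\varepsilon P^\varepsilon\to0$ almost everywhere. This is possible because (3) gives $\int_0^\infty|E^\varepsilon P^\varepsilon|^2d\tau\le\varepsilon|E_0|^2$.

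For almost every $\tau$, both $E-E^2$ and $E-E^T$ tend to zero. So $E^\varepsilon(\tau)$ has the same limit as $E^\varepsilon(E^\varepsilon)^T$, and this limit is an orthogonal projection. These projections decrease with $\tau$, which defines the times $\tau_j$ and the nested spaces $V_j$.

From $P_tR_t=R_tP_t=\varepsilon I$ and continuity we obtain $R=\Pi_jR\,\Pi_j$ on $[\tau_j,\tau_{j+1})$. Since $R(0)=B_0^{-1}$, we have $V_0=\mathbb R^n$.

*Invertibility.* The inequality $H\succeq-\beta\varepsilon I$ gives, for all $v$,
$$v^TR_tv=\varepsilon^{-1}(R_tv)^TP_t^T(R_tv)\ge-\beta|R_tv|^2. \tag{10}$$
Suppose that $R(\tau)v=0$ for some $\tau\in[\tau_j,\tau_{j+1})$ and a unit vector $v\in V_j$. The factor $(I+\eta EP^T)^{-1}E$ in (9) tends to $\Pi_j$ almost everywhere on this interval. Summing (9) and using the Lipschitz bound on $R$, we get $R(\tau+h)v=-hv+O(h^2)$ for small $h>0$. This contradicts the limit of (10). So $R$ has an inverse $B$ on $V_j$.

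*The limit equation.* The identity
$$R_t(\varepsilon^{-1}\Omega_t)R_t^T=\tfrac12(R_t^T-R_t)$$
and the boundedness of $\varepsilon^{-1}\Omega^\varepsilon$ imply $\Pi_j(\varepsilon^{-1}\Omega^\varepsilon)\Pi_j\to\frac12(B-B^T)$. Dominated convergence in (9) now gives
$$\dot R=-I+(B-B^T)R=-B^TR\quad\text{on }V_j,$$
which is equivalent to $\dot B=BB^T$. ∎

**Proposition 5.** *On the last interval of a cascade with $d\ge1$, the matrix $B$ is symmetric and negative definite. The values $B(0)$ of all cascades with $d\ge2$ form a set of Lebesgue measure zero.*

*Proof.* Since $BB^T$ is symmetric, $\frac12(B-B^T)$ has a constant value $\omega_j$ on the $j$-th interval. There, on $V_j$,
$$\dot R=-I+2\omega_jR,\qquad R\,\omega_jR^T=\tfrac12(R^T-R). \tag{11}$$
On the last interval,
$$\frac{\mathrm d}{\mathrm d\tau}\operatorname{tr}B=|B|^2\ge\frac{(\operatorname{tr}B)^2}{d}+|\omega_l|^2 .$$
This forces a blow-up in finite time unless $\omega_l=0$. Hence $R(\tau)=R(\tau_l)-(\tau-\tau_l)I$ is symmetric on $V_l$. It never becomes singular, so it is negative definite.

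For the second claim we show, by induction on $n$, that the set in question is covered by countably many smooth families with at most $n^2-1$ parameters each. For $n\le1$ it is empty. Let $n\ge2$. If $l=0$, then $B(0)$ is symmetric, and $n(n+1)/2<n^2$ parameters suffice.

Otherwise let $\dim V_1=n-p$ with $p\ge1$. From time $\tau_1$ on, we have a cascade in $V_1$ with the same defect. By continuity, the second identity in (11) holds for $\omega_0$ at time $\tau_1$ as well. This gives $\Pi_1\omega_0\Pi_1=\omega_1$.

Solving the linear equation in (11) backwards from $R(\tau_1)=B(\tau_1)^{-1}\oplus0$ determines $B(0)$. In local orthonormal frames, $B(0)$ is thus a smooth function of the following data.

| Data | Parameters |
|---|---|
| the time $\tau_1$ | $1$ |
| the subspace $V_1$ | $p(n-p)$ |
| $B(\tau_1)$, which determines $\omega_1$ | at most $(n-p)^2-1$ |
| the remaining entries of $\omega_0$ | $p(n-p)+p(p-1)/2$ |

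The total is at most $n^2-p(p+1)/2\le n^2-1$. ∎

Together, the two propositions determine the outcome of learning.

**Theorem 3 (Learning from scratch).** *For almost every $\bar W\in\mathbb R^{m\times n}$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, equation (8) started at $\varepsilon\bar W$ behaves as follows.*

1. *If $\det(M\bar W)>0$, then $W_t$ converges to the right inverse $\bar W(M\bar W)^{-1}$.*
2. *If $\det(M\bar W)<0$, then exactly $n-1$ dimensions are learned.*

*If $\bar W$ has independent standard Gaussian entries, each outcome has probability tending to $1/2$ as $\varepsilon\to0$.*

*Proof.* The map $\bar W\mapsto M\bar W$ is linear and onto. So for almost every $\bar W$, the matrix $B_0$ is invertible and lies outside the null set of Proposition 5. Take any sequence $\varepsilon\to0$ and a subsequence as in Proposition 4. The limiting cascade has $d\le1$.

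Choose $\tau>\tau_l$ with $P^\varepsilon(\tau)\to I-\Pi_l$. Let a subscript denote compression to a subspace. Jacobi's identity for complementary minors states that
$$\det\big(P_{V_l^\perp}\big)=\det P\cdot\det\big((P^{-1})_{V_l}\big).$$
At time $\tau$ the left side tends to $1$. By Proposition 5, the last factor eventually has sign $(-1)^d$. Since $\det P_t$ keeps its sign, $\det B_0$ has sign $(-1)^d$. Thus $d=0$ in case 1 and $d=1$ in case 2.

Far enough along the subsequence, $E^\varepsilon(\tau)$ has at most $d$ singular values above $1/2$. By (3) this remains true at all later times, so Proposition 3 gives $r\ge n-d$. In case 1 we get $P_t\to I$, and (8) gives $W_t=W_0P_0^{-1}P_t\to\bar WB_0^{-1}$. In case 2, $\det P_t<0$ excludes $P_t\to I$, so $r=n-1$.

Every sequence $\varepsilon\to0$ has a subsequence on which the assertion holds. Hence it holds for all small $\varepsilon$. Finally, negating one column of $\bar W$ preserves the Gaussian distribution and reverses the sign of $\det(M\bar W)$. Dominated convergence gives the last claim. ∎

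## 5 Discussion

Goals are themselves a source of exploration, and their guaranteed contribution can be counted exactly. Under vanishing jitter they recover $\lceil(n-s)/2\rceil$ of the $n-s$ dimensions that the noise does not reach. The remaining $\lfloor(n-s)/2\rfloor$ can be lost from an open set of initial values, and this loss survives both jitter and online sampling. In particular, for small learning rates and small jitter, success from every start is guaranteed if and only if $s\ge n-1$.

Starting near zero avoids the large losses. With isotropic goals and a generic small initialization, at most one dimension is missed, and the sign of a single determinant decides whether this happens. A rough initial estimate can therefore be much worse than an almost empty one.

Two questions remain open. Theorem 3 uses isotropic goals and the expected update, and we do not know the outcome from scratch without these assumptions. The global part of Theorem 1 uses jitter, and the case $n=1$, $s=0$, $P_0<0$ shows that it cannot simply be omitted. We conjecture, but have not proved, that without jitter $r\ge\lfloor(n+s)/2\rfloor$ holds for almost every initial value.
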